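# The Price of Determinism in Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for fairness are sharper for stochastic classifiers than for deterministic ones. We show that this gap is intrinsic, and we determine its size. Suppose that a class of VC dimension $d$ contains a fair deterministic classifier, which we wish to match up to $\varepsilon$ in risk and $\alpha\le\varepsilon$ in fairness. With two groups, a stochastic output requires $\Theta(d/\varepsilon^2+1/\alpha^2)$ examples. We prove that, for Demographic Parity, a deterministic output requires $\Theta(d/\varepsilon^2+\min\{d/\alpha^2,1/\alpha^3\})$. The cubic term comes from a partition problem whose numbers are known only through samples. With $k$ overlapping groups it grows only to $\log k/\alpha^3$, and we determine how it fades as the atoms of the input distribution become lighter. We also obtain the deterministic rates for Equalized Odds and, up to one logarithm, Equal Opportunity. The lower bounds hold for every learning algorithm. The new upper bounds come from a one-pass procedure that repairs a trained classifier.

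## 1 Introduction

Many fair learning methods return a stochastic classifier, which may treat the same person differently on two occasions. In applications that call for fairness, this is often unacceptable. One therefore wants a deterministic classifier whose fairness on unseen data is guaranteed.

Bastian et al. (2026a) give PAC-Bayesian fairness bounds for both kinds of classifier. Their deterministic bound, for weighted majority votes, goes through a number partitioning problem and can be much looser than their stochastic bound. This raises a question that does not depend on any proof technique. *When a fair and accurate deterministic classifier exists, does it take more data to learn one than to learn a stochastic one?*

We show that it does. For two groups, the optimal sample sizes are as follows. The entry marked $*$ is tight up to a factor $\ln(1/\alpha)$ in its first term, and the others up to universal constants.

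| Measure | Stochastic output | Deterministic output |
|---|---|---|
| Demographic Parity | $\frac d{\varepsilon^2}+\frac1{\alpha^2}$ | $\frac d{\varepsilon^2}+\min\{\frac d{\alpha^2},\frac1{\alpha^3}\}$ |
| Equal Opportunity | $\frac d{\varepsilon^2}+\frac1{\alpha^2}$ | $\frac d{\varepsilon\alpha}+\min\{\frac d{\alpha^2},\frac1{\alpha^3}\}\ \ *$ |
| Equalized Odds | $\frac d{\varepsilon^2}+\frac1{\alpha^2}$ | $\frac d{\alpha^2}$ |

The stochastic rates are essentially due to Woodworth et al. (2017). Our contribution is the deterministic column, and a sharper result for Demographic Parity with many overlapping groups (Theorem 4.3). There, estimating the heavy input points and hashing the light ones leads to a cost of order $\log k/\alpha^4$. We show that the correct order is $\log k/\alpha^3$.

**Organization of the paper.** Section 2 fixes notation and tools. Section 3 defines the learning problem and discusses earlier work. Section 4 states the rates and proves the cubic lower bound. Section 5 gives the algorithm. The remaining proofs are in the appendices.

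## 2 Supervised Classification Setting

### 2.1 Setting and Notations

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is a Borel subset of a Euclidean space. A *stochastic classifier* is a map $q:\mathcal X\to[0,1]$ giving the probability of predicting $1$. Gibbs classifiers are of this form. A classifier is *deterministic* if it takes values in $\{0,1\}$. Its risk is $\mathrm R_{\mathcal D}(q)=\mathbb E_{\mathcal D}|q(x)-y|$. We write $\mathbb E_S$ for the average over a sample $S$, and a hat marks an empirical quantity.

Throughout, $\mathcal H$ is a class of deterministic classifiers of VC dimension at most $d\ge1$, with the usual measurability conventions. We assume $0<\alpha\le\varepsilon\le\varepsilon_0$ for a small universal $\varepsilon_0$. The symbols $C$, $\lesssim$ and $\asymp$ involve universal constants only.

### 2.2 Classical Tools

The $\xi_i$ are independent uniform signs. For (T1), (T2) and symmetrization, see Boucheron et al. (2013).

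**(T1)** If $Z_1,\dots,Z_n$ are sums of martingale differences whose $i$-th terms are bounded by $b_i$ in absolute value, then $\mathbb E\max_j|Z_j|\le\sqrt{2\ln(2n)\sum_ib_i^2}$.

**(T2)** For fixed points $x_i$ and reals $c_i$, we have $\mathbb E\sup_{h\in\mathcal H}|\sum_i\xi_ic_ih(x_i)|\lesssim\sqrt{d\sum_ic_i^2}$. This is Dudley's integral combined with the uniform covering bound for VC classes. Moreover, $\mathcal H$ has at most $(em/d)^d$ patterns on $m\ge d$ points.

**(T3)** (Maurer, 2016.) If $|\psi_i(s)-\psi_i(s')|\le|f_i(s)-f_i(s')|+|g_i(s)-g_i(s')|$ for all $i,s,s'$, then
$$\mathbb E\sup_s\sum_i\xi_i\psi_i(s)\le2\,\mathbb E\sup_s\sum_i\xi_if_i(s)+2\,\mathbb E\sup_s\sum_i\xi_ig_i(s).$$

**(T4)** (Talagrand, 1988.) If $A\subseteq\{\pm1\}^m$ has probability at least $1/2$, then $\mathbb E\exp(\operatorname{dist}(\xi,\operatorname{conv}A)^2/16)\le2$, for the Euclidean distance.

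**(T5)** (Exponential weights over the signed basis vectors; see Cesa-Bianchi and Lugosi, 2006.) For any $g_1,\dots,g_m\in[-1,1]^n$, Hedge computes from $g_1,\dots,g_{i-1}$ a vector $v_i$ with $\|v_i\|_1\le1$, such that $\|\sum_ig_i\|_\infty\le\sum_iv_i\cdot g_i+\sqrt{2m\ln(2n)}$.

## 3 Group Fairness Setting

### 3.1 Fairness Measures and Sample Complexity

Group membership can be read from the input. For an event $A$, write $q_{|A}=\mathbb E[q(x)\mid A]$. In empirical versions, $0/0=0$.

**Two groups.** Here $\mathcal X$ is partitioned into $a$ and $b$. We call $\mathcal D$ *admissible* if each of the four (group, label) events has probability at least $1/8$. We use the same three fairness risks $\mathrm{RF}$ as Bastian et al. (2026a), which go back to Dwork et al. (2012) and Hardt et al. (2016):
$$\mathrm{DP}(q)=|q_{|a}-q_{|b}|,\qquad \mathrm{EOP}(q)=|q_{|a,1}-q_{|b,1}|,\qquad \mathrm{EO}(q)=\sum_y\mathbb P(y)\,|q_{|a,y}-q_{|b,y}|.$$

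**Many groups.** Here $G_1,\dots,G_k\subseteq\mathcal X$ are arbitrary, with $k\ge2$. Following Kearns et al. (2018), the fairness risk is
$$\mathrm{DP}_k(q)=\max_j\mathbb P(G_j)\,|q_{|G_j}-\mathbb Eq|=\max_j|\operatorname{Cov}(\mathbf 1_{G_j},q)|.$$
We call $\mathcal D$ *admissible* if every input point has mass at most $\tau\in(0,1]$. The case $\tau=1$ imposes no restriction.

**Definition 3.1.** Given $\beta\ge0$, let $\mathcal H_\beta=\{h\in\mathcal H:\mathrm{RF}_{\mathcal D}(h)\le\beta\}$. A classifier $q$ is *successful* if
$$\mathrm{RF}_{\mathcal D}(q)\le\beta+\alpha\qquad\text{and}\qquad \mathrm R_{\mathcal D}(q)\le\inf_{h\in\mathcal H_\beta}\mathrm R_{\mathcal D}(h)+\varepsilon .$$
Let $m_{\rm sto}(\mathrm{RF})$ be the least sample size with the following property. For every input space, choice of groups, $\mathcal H$ and $\beta$, some learner returns a successful classifier with probability at least $9/10$, under every admissible $\mathcal D$ with $\mathcal H_\beta\neq\emptyset$. Define $m_{\rm det}(\mathrm{RF})$ in the same way, with the output required to be deterministic.

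Both learners may use randomness during training and may leave $\mathcal H$. They face the same benchmark, so a successful deterministic classifier always exists. Confidence $1-\delta$ is obtained as usual, by validating $O(\ln\frac1\delta)$ independent runs on fresh data.

### 3.2 Existing Guarantees

**Related Works.** Uniform convergence shows that constrained empirical risk minimization (ERM) succeeds with $O(d/\alpha^2)$ examples for two groups (Woodworth et al., 2017; Agarwal et al., 2018). The bounds of Bastian et al. (2026a), which build on Leblanc and Germain (2025), likewise charge the complexity of the model to the fairness term. Bastian et al. (2026b) certify the risk of a single vote drawn from a posterior.

Cotter et al. (2019b) derandomize classifiers by hashing, which is accurate when all input points are light. Noarov and Roth (2026) show that determinism costs at most logarithmic factors for multicalibration and omniprediction, even with heavy points. We borrow their rounding cells, and their principle of randomizing less on frequent points. Randomization is known to help for calibrated multiaccuracy (Lu et al., 2026) and in multi-distribution learning (Zhang et al., 2024). We know of no earlier separation for the measures of Section 3.1.

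**The two-step method.** The closest result is that of Woodworth et al. (2017). They follow constrained ERM by a randomized correction on fresh data, and reach $O(d/\varepsilon^2+1/\alpha^2)$ for Equalized Odds. Cotter et al. (2019a) extend this idea to general constraints under strict feasibility, again with a stochastic output. Woodworth et al. also show that ERM alone can overfit the constraint. That leaves open whether another deterministic learner could match their rate.

## 4 Optimal Rates for Fair Learning

For many groups we write $L=\ln(2k+2)$.

### 4.1 Stochastic Classifiers

The following baseline is recorded for comparison.

**Proposition 4.1.** For $\mathrm{RF}\in\{\mathrm{DP},\mathrm{EOP},\mathrm{EO}\}$, we have $m_{\rm sto}(\mathrm{RF})\asymp d/\varepsilon^2+1/\alpha^2$. Moreover $m_{\rm sto}(\mathrm{DP}_k)\lesssim d/\varepsilon^2+L/\alpha^2$, and this is tight for every $\tau$ when $k\le2^d$.

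*Proof.* See Appendices A.2 and B.1. ∎

### 4.2 Deterministic Classifiers

**Theorem 4.2 (Two groups).** Let $\Pi_2=\min\{d/\alpha^2,1/\alpha^3\}$. Then
$$m_{\rm det}(\mathrm{DP})\asymp\frac d{\varepsilon^2}+\Pi_2,\qquad m_{\rm det}(\mathrm{EO})\asymp\frac d{\alpha^2},$$
$$\frac d{\varepsilon\alpha}+\Pi_2\lesssim m_{\rm det}(\mathrm{EOP})\lesssim\frac{d\ln(1/\alpha)}{\varepsilon\alpha}+\Pi_2 .$$

**Theorem 4.3 (Many groups).** Let
$$t=\min\Big\{1,\frac{\tau L}\alpha\Big\},\qquad \Pi=\min\Big\{\frac{t^2d}{\alpha^2},\frac{tL}{\alpha^3}\Big\}.$$
Then
$$m_{\rm det}(\mathrm{DP}_k)\lesssim\frac d{\varepsilon^2}+\frac L{\alpha^2}+\Pi .$$
The reverse inequality holds if $k\le2^d$ and either $\tau\ge C\alpha/L$ or $k\ge\alpha^{-16}$. In particular, it holds for $\tau=1$ and every $2\le k\le2^d$.

Thus $\Pi$ is the price of determinism. For example, take $\varepsilon=\varepsilon_0$, $d\asymp L/\alpha^2$ and $k\ge\alpha^{-16}$. The ratio $m_{\rm det}/m_{\rm sto}$ is bounded for $\tau\le\alpha^2/L$. It then grows linearly in $\tau$, and saturates at order $1/\alpha$ once $\tau\ge\alpha/L$.

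The upper bounds are proved in Section 5. The lower bounds $d/(\varepsilon\alpha)$ and $d/\alpha^2$ for EOP and EO are proved in Appendix B.2. Given Proposition 4.1, it remains to show that $\Pi_2$ and $\Pi$ are necessary. We use a form of Assouad's lemma.

**Lemma 4.4.** Let $E_1^\pm,\dots,E_n^\pm$ be disjoint events, each of probability $\mu$ under $\mathcal D_0$, and let $0<\theta\le1/2$. For $\sigma\in\{\pm1\}^n$, let $\mathcal D_\sigma$ have density $1\pm\theta\sigma_i$ on $E_i^\pm$ and $1$ elsewhere. From $m$ examples, a learner guesses a fixed list of coordinates of $\sigma$, with repetitions allowed. Let $W$ be the fraction of wrong guesses. If $\mathbb P(W<1/5)\ge9/10$ for every $\sigma$, then $m>1/(100\mu\theta^2)$.

*Proof.* Changing one sign gives KL divergence $2\mu\theta\ln\frac{1+\theta}{1-\theta}\le8\mu\theta^2$ per example. Suppose $m\le1/(100\mu\theta^2)$. By Pinsker's inequality, the two sample laws are within $1/5$ in total variation. For uniform $\sigma$, each guess is therefore wrong with probability at least $2/5$. But the hypothesis gives $\mathbb EW\le1/5+1/10$. ∎

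All our lower bounds take $\beta=0$ and $\mathcal H=\{h_\sigma\}$ with $n\le d$, where $h_\sigma$ is exactly fair under $\mathcal D_\sigma$. In each case we show that a successful output yields $W<1/5$.

**Blocks and groups.** Split $\mathcal X$ into blocks $a_1,b_1,\dots,a_B,b_B$ of mass $1/(2B)$ each. For $s\in\{\pm1\}^B$, let $G_s$ be the union of the $a_j$ with $s_j=1$ and the $b_j$ with $s_j=-1$. Since $\mathbb P(G_s)=1/2$,
$$\operatorname{Cov}(\mathbf 1_{G_s},q)=\frac{s\cdot z}{4B},\qquad\text{where } z_j=q_{|a_j}-q_{|b_j}. \tag{1}$$
For two groups we take $B=1$, $a=a_1$ and $b=b_1$.

*Proof that $\Pi_2$ and $\Pi$ are necessary.*

*Step 1: the instance.* Each block consists of $N\le1/(4\theta)$ pairs of points $(x^+,x^-)$. A pair with sign $\sigma$ has conditional masses $(1\pm\theta\sigma)/(2N)$ within its block.

- In the $a$-blocks, all signs are $+1$. The point $x^+$ has label $1$ and $x^-$ has label $0$.
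- In the $b$-blocks, labels are fair coins. Their $BN$ pairs are divided into $n$ equal clusters, and cluster $i$ has sign $\sigma_i$.

Lemma 4.4 applies with $\mu=1/(4n)$. Let $h_\sigma$ accept the heavier point of each pair. It is Bayes optimal, and it accepts a fraction $(1+\theta)/2$ of the mass of every block.

*Step 2: rigidity.* Let $H$ be deterministic, with excess risk at most $\varepsilon$. For each pair, take the guess $\hat\sigma=H(x^+)-H(x^-)\in\{-1,0,1\}$. Let $W$ be the fraction of wrong guesses in the $b$-blocks. If $H$ accepts $J$ points of a block, its acceptance rate there is
$$\frac J{2N}+\frac\theta2-T,\qquad T=\frac\theta{2N}\sum_{\text{pairs}}(1-\sigma\hat\sigma)\in[0,\theta].$$
Hence $z_j$ equals $T(b_j)-T(a_j)$ plus an integer multiple of $1/(2N)$. Since $1/(2N)\ge2\theta$, no choice of this integer helps:
$$|z_j|\ge T(b_j)-T(a_j).$$
This is the step that fails for stochastic classifiers.

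The average of $T(b_j)$ is at least $\theta W/2$. The average of $T(a_j)$ equals $\theta F$, where $F$ is the fraction of points of the $a$-blocks on which $H\ne h_\sigma$. The excess risk is at least $F/4$, so $F\le4\varepsilon$. For $\varepsilon\le1/80$ we get
$$W\ge\tfrac15\quad\Longrightarrow\quad\|z\|_1/B\ge\theta/20. \tag{2}$$

*Step 3: two groups.* Take $B=1$ and $\theta=21\alpha$. Let $N$ be the largest power of two at most $1/(4\theta)$, and $n$ the largest power of two at most $\min\{d,N\}$. By (2), success for DP forces $W<1/5$. Hence $m\gtrsim n/\theta^2\asymp\Pi_2$.

For EOP, change only group $a$. Its label is a fair coin, its positives have the masses above, and its negatives are uniform on the points $x^-$. Then $h_\sigma$ is still fair and Bayes optimal, and the excess risk is still at least $F/4$. Step 2 applies to the true positive rates.

*Step 4: many groups.* Let $\ell\asymp L$ be the largest power of two at most $\max\{1,\frac12\log_2k\}$. Let $K\ge1$ be the smallest power of two with $375\alpha/(\ell\sqrt K)\le\tau$. Then $\sqrt K\asymp1/t$. Put
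$$B=K\ell,\qquad\theta=150\,\alpha\sqrt K\asymp\alpha/t .$$
If $\theta>1/4$, then $t\lesssim\alpha$ and $\Pi\lesssim L/\alpha^2$, so Proposition 4.1 suffices. Otherwise, choose $N$ as in Step 3, and let $n$ be the largest power of two at most $\min\{d,BN\}$. Each point has mass at most $(1+\theta)/(4BN)\le2.5\,\theta/B\le\tau$.

Let $\chi\in\{\pm1\}^K$ have uniform, 4-wise independent coordinates and at most $K^4$ possible values. Random cubic polynomials over $\mathbb F_K$ provide such a vector; for $K=1$ we simply take $\chi=1$. By Hölder's inequality and the fourth moment bound, $\mathbb E|\chi\cdot u|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3K}$ for all $u\in\mathbb R^K$.

Use the groups $G_s$ with $s=(\pm\chi,\dots,\pm\chi)$, over all values of $\chi$ and all $\ell$ signs. There are at most $2^\ell K^4$ of them. This is at most $k$ in both cases of the theorem: $K=1$ when $\tau\ge C\alpha/L$, and $K^4\le\alpha^{-8}\le\sqrt k$ when $k\ge\alpha^{-16}$.

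Cut $z$ into $\ell$ vectors $z^{(l)}\in\mathbb R^K$. If $W\ge1/5$, then (1) and (2) give
$$\mathrm{DP}_k(H)\ge\frac1{4B}\,\mathbb E\sum_l|\chi\cdot z^{(l)}|\ge\frac\theta{80\sqrt{3K}}>\alpha .$$
So success forces $W<1/5$. Since $BN\asymp L/(t\alpha)$, Lemma 4.4 gives
$$m\gtrsim\frac n{\theta^2}\asymp\min\Big\{d,\frac L{t\alpha}\Big\}\frac{t^2}{\alpha^2}=\Pi.\qquad∎$$

### 4.3 The Case of Weighted Majority Votes

Weighted majority votes over $d$ fixed voters have VC dimension at most $d$, so the upper bounds apply with them as the benchmark.

The lower bounds apply as well. They hold for any class containing the $h_\sigma$. In every construction, $h_\sigma$ is the indicator of a union of sets from a fixed list of at most $2n+1$ sets. It is therefore a weighted vote over at most $2n+2$ fixed voters. Step 3 and Proposition 4.1 give the following.

**Corollary 4.5.** There are $O(1/\alpha)$ voters and a family of two-group distributions, each admitting a Bayes optimal majority vote with $\mathrm{DP}=0$, with the following property. Reaching $\mathrm{DP}\le\alpha$ and excess risk $\varepsilon_0$ takes $\Omega(\alpha^{-3})$ examples with a deterministic output, and $O(\alpha^{-2})$ with a stochastic output.

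Consequently, no improvement of the deterministic bound can give a self-bounding algorithm the stochastic rate in general.

## 5 A Deterministic Repair Algorithm

We start from a classifier $h\in\mathcal H$ chosen in any way from a sample $S$. We change it on a small set, so that its *true* group rates become close to its *training* group rates.

Let $\phi(x)=(1,\mathbf 1_{G_1}(x),\dots,\mathbf 1_{G_k}(x))$. For two groups, take $k=2$ and $\tau=1$, so that $\Pi\asymp\Pi_2$. Set $\kappa=L/\alpha$, and choose the other parameters as follows.

| Measure | weight $w(y)$ | base price $c_0$ | cap $\eta$ | $m_0$ |
|---|---|---|---|---|
| $\mathrm{DP}$, $\mathrm{DP}_k$ | $1$ | $\alpha/\varepsilon$ | $1$ | $d/\varepsilon^2$ |
| $\mathrm{EOP}$ | $y$ | $0$ | $\varepsilon$ | $d\ln(1/\alpha)/(\varepsilon\alpha)$ |

Define the moment vector $M_{\mathcal D}(q)=\mathbb E_{\mathcal D}[w(y)q(x)\phi(x)]$, and $M_S(q)$ likewise. Each of these fairness risks is built from products of moments, or from ratios with true denominator at least $1/8$. Hence, for all classifiers $q$ and $h$,
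$$|\mathrm{RF}_{\mathcal D}(q)-\widehat{\mathrm{RF}}_S(h)|\le16\big(\|M_{\mathcal D}(q)-M_S(h)\|_\infty+\|M_{\mathcal D}(1)-M_S(1)\|_\infty\big). \tag{3}$$

**Algorithm 1.** The inputs are $h$, $S$, and two fresh independent samples $S'$ and $S''$. Each sample has size $m$.

1. *Prices.* Let $\tilde p(x)$ be the frequency of $x$ in $S'$. Put $c(x)=\min\{1,c_0+\kappa\tilde p(x)\}$.
2. *Responses.* For $\|v\|_1\le1$, put $u(x)=v\cdot\phi(x)$. Let $z_v(x)$ minimize $u(x)z+c(x)|z-h(x)|$ over $z\in\{0,1\}$, with ties going to $h(x)$. Put $h_v=(1-\eta)h+\eta z_v$.
3. *Game.* Pass once through the examples $(x_i,y_i)$ of $S''$. Run Hedge with $g_i=w(y_i)h_{v_i}(x_i)\phi(x_i)-M_S(h)$. Put $q=\frac1m\sum_ih_{v_i}$.
4. *Rounding.* Order $\mathcal X$ lexicographically. The *cells* are the distinct inputs of $S'$ and the open intervals that they delimit. Draw one uniform $U_I\in[0,1)$ per cell $I$, independently. Output $H(x)=\mathbf 1[U_I<q(x)]$ for $x\in I$.

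The output $H$ is a fixed function. The price $c$ makes changes expensive on frequent points, in proportion to the variance that they would create in Step 4.

**Theorem 5.1.** If $m\ge m_0+L/\alpha^2+\Pi$, then
$$\mathbb E\|M_{\mathcal D}(H)-M_S(h)\|_\infty\lesssim\alpha\qquad\text{and}\qquad\mathbb E\,\mathbb P_{\mathcal D}(H\ne h)\lesssim\varepsilon .$$

For Demographic Parity one may take $\alpha\asymp(L/m)^{1/3}$ and $\varepsilon\asymp\alpha+\sqrt{d/m}$. In expectation, the true unfairness of $H$ is then within $O((L/m)^{1/3})$ of the training unfairness of $h$, and $d$ enters only the accuracy.

The proof uses three lemmas. Define
$$\Delta=\sup_{h\in\mathcal H,\ \|v\|_1\le1}\Big\{v\cdot\big(M_{\mathcal D}(h_v)-M_S(h)\big)+\mathbb E_{\mathcal D}\big[wc\,|h_v-h|\big]\Big\}.$$
The first lemma says that, in every direction $v$, the response undoes the overfitting of $h$ and covers its own price.

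**Lemma 5.2.** Under the assumption of Theorem 5.1, $\mathbb E\Delta\lesssim\alpha$.

*Proof.* Put $\psi=\min_{z\in\{0,1\}}\{uz+c|z-h|\}$ and $r=uh-\psi\ge0$. Then $uh_v+c|h_v-h|=\psi+(1-\eta)r$, so
$$\Delta\le\sup_{h,v}\,(\mathbb E_{\mathcal D}-\mathbb E_S)[w\psi]+\sup_{h,v}\,\big((1-\eta)\mathbb E_{\mathcal D}-\mathbb E_S\big)[wr]. \tag{4}$$
The second term is nonpositive when $\eta=1$. For EOP, Appendix A.1 bounds its expectation by $C\alpha$.

For the first term, note that $\psi$ is $1$-Lipschitz in $u$, and that flipping $h(x)$ changes $\psi(x)$ by at most $c(x)$. The class $\mathcal H$ is therefore seen only at the scale of the price. Given $S'$, symmetrization over $S$, (T3) and (T1) bound the expectation of the first term by
$$4\sqrt{2L/m}+4\,\mathbb E\sup_h\frac1m\sum_i\xi_ic(x_i)h(x_i).$$
Write $c=c_0+c_1$, where $0\le c_1\le\min\{1,\kappa\tilde p\}$. By (T2), the part with $c_0$ is $O(c_0\sqrt{d/m})=O(\alpha)$. Let $A$ be the part with $c_1$, averaged over $S'$. We bound it in two ways. Let $p(x)\le\tau$ denote the mass of $x$.

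First, $\mathbb E\tilde p(x)^2\le(\tau+1/m)^2$ and $\kappa/m\le\alpha$. Thus $\mathbb Ec_1(x)^2\le(t+\alpha)^2$, and (T2) gives
$$A\lesssim(t+\alpha)\sqrt{d/m}.$$

Second, $c_1$ has finite support, so only points with $p(x)>0$ contribute. By concavity, $\mathbb Ec_1(x)\le\min\{1,\kappa p(x)\}\le\sqrt{t\kappa p(x)}$. Grouping equal inputs gives
$$A\le\sum_x\mathbb Ec_1(x)\;\mathbb E\Big|\frac1m\sum_{i:x_i=x}\xi_i\Big|\le\sum_x\sqrt{t\kappa p(x)}\sqrt{\frac{p(x)}m}\le\sqrt{\frac{tL}{\alpha m}}.$$

Since $m\ge d$ and $m\ge\Pi$, one of these two bounds is $O(\alpha)$. ∎

**Lemma 5.3.** Given $S$, $S'$ and $h$,
$$\mathbb E\Big[\|M_{\mathcal D}(q)-M_S(h)\|_\infty+\mathbb E_{\mathcal D}[wc\,|q-h|]\Big]\le\Delta+2\sqrt{2L/m}.$$

*Proof.* Given the past, $g_i$ has mean $\bar g_i=M_{\mathcal D}(h_{v_i})-M_S(h)$, and $\|g_i-\bar g_i\|_\infty\le1$. By (T1) and (T5),
$$\mathbb E\Big\|\frac1m\sum_i\bar g_i\Big\|_\infty\le\frac1m\sum_i\mathbb E[v_i\cdot\bar g_i]+2\sqrt{2L/m}.$$
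The average of the $\bar g_i$ is $M_{\mathcal D}(q)-M_S(h)$. By the definition of $\Delta$, we have $v_i\cdot\bar g_i\le\Delta-\mathbb E_{\mathcal D}[wc|h_{v_i}-h|]$. Finally, $|q-h|\le\frac1m\sum_i|h_{v_i}-h|$. ∎

**Lemma 5.4.** With $\Gamma=\mathbb E\,\mathbb E_{\mathcal D}[wc\,|q-h|]$,
$$\mathbb E\|M_{\mathcal D}(H)-M_{\mathcal D}(q)\|_\infty\le\sqrt{8L\,(2\Gamma/\kappa+3/m)}.$$

*Proof.* Fix $h$ and the samples. For a cell $I$ of mass $p(I)$ and frequency $\tilde p(I)$, put
$$Z_I=\mathbb E_{\mathcal D}[w\mathbf 1_I(H-h)\phi],\qquad V_I=\mathbb E_{\mathcal D}[w\mathbf 1_I|H-h|].$$
The $Z_I$ are independent, $\|Z_I\|_\infty\le V_I\le p(I)$, and $M_{\mathcal D}(H)-M_{\mathcal D}(q)=\sum_I(Z_I-\mathbb EZ_I)$. By symmetrization and (T1), the expected norm of this sum is at most $\sqrt{8L\sum_ip(I)\,\mathbb EV_I}$.

Since $h$ is deterministic, $\mathbb EV_I=\mathbb E_{\mathcal D}[w\mathbf 1_I|q-h|]$. Since $|u|\le1$, no response changes $h$ where $c=1$. So $\kappa\tilde p\le c$ wherever $q\ne h$, and
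$$\sum_ip(I)\,\mathbb EV_I\le\frac2\kappa\,\mathbb E_{\mathcal D}[wc\,|q-h|]+\sum_ip(I)\big(p(I)-2\tilde p(I)\big)_+ .$$

We bound the expectation of the last sum. The points of $S'$ contribute at most $\sum_{x:p(x)>0}\mathbb E(p(x)-\tilde p(x))^2\le1/m$. The intervals contribute the probability that two fresh inputs fall in the same interval. With random tie-breaking, they must then be adjacent among $m+2$ exchangeable points, which has probability $2/(m+2)$. Jensen's inequality concludes. ∎

*Proof of Theorem 5.1.* By Lemmas 5.2 and 5.3, both $\mathbb E\|M_{\mathcal D}(q)-M_S(h)\|_\infty$ and $\Gamma$ are $O(\alpha)$. Since $\kappa=L/\alpha$ and $m\ge L/\alpha^2$, the bound of Lemma 5.4 is $O(\alpha)$. This proves the first claim.

For the second, $\mathbb E\,\mathbb P_{\mathcal D}(H\ne h)=\mathbb E\,\mathbb E_{\mathcal D}|q-h|$. This is at most $\Gamma/c_0\lesssim\varepsilon$ for Demographic Parity, and at most $\eta=\varepsilon$ for EOP. ∎

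*Proof of the upper bounds in Theorems 4.2 and 4.3.* Fix $h^*\in\mathcal H_\beta$ whose risk is within $\varepsilon$ of the infimum. Let $h$ minimize the empirical risk subject to $\widehat{\mathrm{RF}}_S(h)\le\beta+C\alpha$ (or be arbitrary if this is infeasible), and run Algorithm 1.

By (3), (T1), (T2), Theorem 5.1 and Markov's inequality, the following hold together with probability at least $9/10$:

- $h^*$ is feasible;
- all empirical risks in $\mathcal H$ are within $O(\varepsilon)$ of the true risks;
- $\mathrm{RF}_{\mathcal D}(H)\le\widehat{\mathrm{RF}}_S(h)+O(\alpha)$ and $\mathbb P_{\mathcal D}(H\neq h)=O(\varepsilon)$.

Then $\mathrm{RF}_{\mathcal D}(H)\le\beta+O(\alpha)$ and $\mathrm R_{\mathcal D}(H)\le\mathrm R_{\mathcal D}(h^*)+O(\varepsilon)$. Dividing $\alpha$ and $\varepsilon$ by a constant gives the claim.

For EO, return $h$ itself. By (T2), $O(d/\alpha^2)$ examples estimate all its conditional rates within $O(\alpha)$. ∎

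## 6 Conclusion

Fair deterministic classifiers are statistically harder to learn than stochastic ones, even when the benchmark is deterministic and exactly fair. For Demographic Parity, the worst-case loss is a factor of order $1/\alpha$, however many groups are protected. It already occurs for nearly uniform distributions on about $1/\alpha$ points. For Equal Opportunity and Equalized Odds, determinism also ties the complexity of the model to the fairness tolerance. Our examples for this second effect use input points of constant mass.

Two quantitative questions remain: the logarithm in the Equal Opportunity bound, and the exact rate when $k<\alpha^{-16}$ and $\tau\ll\alpha/L$.

## A Remaining Upper Bounds

### A.1 The second term of (4) for Equal Opportunity

Here $\eta=\varepsilon$. The function $f=wr$ takes values in $[0,1]$. It equals $w(u-c)_+$ where $h=1$ and $w(-u-c)_+$ where $h=0$, and it vanishes for $v=0$.

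We use offset symmetrization (Liang et al., 2015). Let $f_i$ and $f_i'$ be the values of $f$ on $S$ and on an independent copy. Then
$$(1-\eta)f_i'-f_i=(1-\tfrac\eta2)(f_i'-f_i)-\tfrac\eta2(f_i'+f_i).$$
Swapping the examples at random bounds the expectation of our term by
$$\frac2m\,\mathbb E\sup_{h,v}\sum_i\big((1-\tfrac\eta2)\xi_i-\tfrac\eta2\big)f_i\le\frac2m\,\mathbb E\sup_{h,v}\sum_i(\xi_i-\tfrac\eta2)f_i .$$
The inequality holds because $f_i\ge0$ and the last supremum is nonnegative.

Fix the samples and a pattern $\pi$ of $h$ on $S$. The function $Q_\pi(\xi)=\sup_v\sum_i\xi_if_i$ is convex and nonnegative. By (T3) and (T1), its mean is at most $2\sqrt{2mL}$. So the set $A_\pi=\{\xi\in\{\pm1\}^m:Q_\pi(\xi)\le4\sqrt{2mL}\}$ has probability at least $1/2$.

Let $\delta_\pi$ be the distance from $\xi$ to $\operatorname{conv}A_\pi$. Since $\sum_if_i^2\le\sum_if_i$, every $v$ satisfies
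$$\sum_i\xi_if_i\le4\sqrt{2mL}+\delta_\pi\Big(\sum_if_i\Big)^{1/2}\le4\sqrt{2mL}+\frac{\delta_\pi^2}{2\eta}+\frac\eta2\sum_if_i .$$
By (T4) and (T2), $\mathbb E\max_\pi\delta_\pi^2\le16\ln(2(em/d)^d)$. The expectation of our term is therefore
$$O\Big(\sqrt{\frac Lm}+\frac{d\ln(em/d)}{\varepsilon m}\Big).$$
This is $O(\alpha)$ for $m\ge m_0+L/\alpha^2$. ∎

### A.2 Upper bounds of Proposition 4.1

For $\mathrm{DP}_k$, run Algorithm 1 with $\kappa=0$ and output $q$. Then $c_1=0$ in Lemma 5.2, so the term $\Pi$ is not needed.

For two groups we follow Woodworth et al. (2017). With $O(d/\varepsilon^2+1/\alpha^2)$ examples, constrained ERM returns an $h$ with excess risk $O(\varepsilon)$ and $\mathrm{RF}_{\mathcal D}(h)\le\beta+O(\varepsilon)$. Call a classifier *derived* if it depends only on the group and on $h(x)$. We claim that some derived $q^\circ$ is exactly fair and has risk at most $\mathrm R_{\mathcal D}(h)+4\,\mathrm{RF}_{\mathcal D}(h)$.

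For DP and EOP, let $\gamma$ be the gap. Mix $h$ with the constant $1$ in the group with the lower rate, and with the constant $0$ in the other. Use weight $\gamma/(1+\gamma)$ in both.

For EO, let $P_a$ and $P_b$ be the pairs of false and true positive rates. The axis-parallel rectangle that they span has sides at most $4\,\mathrm{EO}(h)$. If it meets the diagonal, take a constant classifier there. Otherwise, its corner nearest the diagonal lies in both triangles $\operatorname{conv}\{(0,0),(1,1),P_g\}$, so both groups can attain it. This proves the claim.

If $\mathrm{RF}_{\mathcal D}(h)>\beta$, mix $h$ with $q^\circ$, giving the latter weight $1-\beta/\mathrm{RF}_{\mathcal D}(h)$. The result has fairness risk at most $\beta$, at an extra risk $O(\varepsilon)$. Derived classifiers are mixtures of $16$ fixed ones. Constrained ERM among them on $O(1/\alpha^2)$ fresh examples therefore succeeds, after rescaling $\alpha$ and $\varepsilon$. ∎

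## B Remaining Lower Bounds

### B.1 Lower bounds of Proposition 4.1

These bounds hold for stochastic outputs. We may therefore ignore $\tau$: split each point into many equally likely copies, and average the output over them.

**The term $d/\varepsilon^2$.** Take $n=d$ and $\theta=21\varepsilon$. Give $(x_i^\pm,1)$ probability $(1\pm\theta\sigma_i)/(4n)$, and $(x_i^\pm,0)$ probability $1/(4n)$. Append to the input an independent fair coin as the group. The Bayes classifier $h_\sigma$ ignores the group, so it is fair for every measure.

Average $q$ over the group, and guess $\sigma_i$ by the sign of $q(x_i^+)-q(x_i^-)$. The excess risk is at least $\theta W/4$, so success forces $W<1/5$. Lemma 4.4 gives $m\gtrsim d/\varepsilon^2$.

**The terms $1/\alpha^2$ and $L/\alpha^2$.** Use $B=n$ pairs of blocks and all the groups $G_s$. Take $n=1$ for two groups, and $n=\lfloor\log_2k\rfloor$ otherwise. Let $\theta=400\alpha$. The block $b_j$ has three points, with conditional law
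$$(x^\pm,1):\ \frac{1\pm\theta\sigma_j}4,\qquad(x^\circ,1):\ \frac\theta2,\qquad(x^-,0):\ \frac{1-\theta}2 .$$
Let $h_\sigma$ accept $x^+$, reject $x^-$, and accept $x^\circ$ exactly when $\sigma_j=-1$. The law of $(h_\sigma(x),y)$ in $b_j$ does not depend on $\sigma$. Let $a_j$ consist of one accepted and one rejected point with this same law. Then $h_\sigma$ is fair for every measure, and its risk is within $\theta/4$ of the Bayes risk.

Let $q$ be successful, and let $F$ be the fraction of $b$-blocks with $q(x^+)-q(x^-)<1/2$. Each such block has conditional risk at least $1/10$ above the Bayes risk. So $F\le20\varepsilon+5\theta<1/10$.

In every other block, changing $\sigma_j$ moves both the acceptance rate and the true positive rate by at least $\theta/4$. The rates in $a_j$ do not depend on $\sigma$. Guess the sign that brings the relevant rate closer to that of $a_j$, using the true positive rate for EOP and EO. A wrong guess leaves a gap of at least $\theta/8$.

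By (1), or directly for two groups, $\alpha\ge(W-F)\theta/32$. Hence $W<1/5$. Lemma 4.4 with $\mu=1/(8n)$ gives $m\gtrsim n/\alpha^2$. ∎

### B.2 Equal Opportunity and Equalized Odds

In both constructions, each (group, label) event has probability $1/4$. Group $a$ consists of two points $a^0,a^1$, which pin down its rates. Woodworth et al. (2017) use a two-point group in a computational reduction.

Group $b$ contains $n=d$ pairs $x_i^\pm$ and two points $b^0,b^1$. The classifier $h_\sigma$ accepts exactly $a^1$, $b^1$ and the points $x_i^{\sigma_i}$. For a successful deterministic $H$, put
$$\hat\sigma_i=H(x_i^+)-H(x_i^-),\qquad\omega=\frac1n\sum_i(1-\sigma_i\hat\sigma_i)\ge W.$$

**Equal Opportunity.** Let $\theta=100\varepsilon$, $\zeta=\alpha/(8\varepsilon)\le1/8$ and $\nu=\zeta(1-\theta)$. The conditional laws are as follows.

- Given $(a,0)$, the input is $a^0$.
- Given $(a,1)$, it is $a^0$ with probability $\nu$, and $a^1$ otherwise.
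- Given $(b,0)$, it is uniform on the points $x_i^\pm$.
- Given $(b,1)$, it is $x_i^\pm$ with probability $\zeta(1\pm\theta\sigma_i)/n$, and $b^1$ otherwise.

The classifier $h_\sigma$ has false negative rate $\nu$ in both groups, and risk $\nu/2+1/8\le3/16$. Any other deterministic rule on group $a$ has risk at least $1/4$. So $H=h_\sigma$ on $a$.

Let $f$ and $\nu'$ be the false positive and false negative rates of $H$ in group $b$. Summing over the rejected points gives
$$\nu'-\nu\ge\zeta(1-2f+\theta\omega).$$
Fairness gives $|\nu'-\nu|\le\alpha$. Accuracy gives $(\nu'-\nu)+(f-\frac12)\le4\varepsilon$, hence $f-\frac12\le5\varepsilon$. Therefore $\theta\omega\le\alpha/\zeta+10\varepsilon=18\varepsilon$, and $W<1/5$. Lemma 4.4 with $\mu=\zeta/(4n)$ gives $m\gtrsim d/(\varepsilon\alpha)$.

**Equalized Odds.** Let $\theta=41\alpha$. The conditional laws are as follows.

- Given $(a,0)$, the input is $a^1$ with probability $1/4$, and $a^0$ otherwise.
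- Given $(a,1)$, it is $a^1$ with probability $(3+\theta)/4$, and $a^0$ otherwise.
- Given $(b,0)$, it is $b^0$ with probability $1/2$, and each $x_i^\pm$ with probability $1/(4n)$.
- Given $(b,1)$, it is $b^1$ with probability $1/2$, and $x_i^\pm$ with probability $(1\pm\theta\sigma_i)/(4n)$.

The classifier $h_\sigma$ is Bayes optimal and has the same rates in both groups. Changing it on a point of $a$ costs at least $1/8$, so $H=h_\sigma$ on $a$. Hence
$$H_{|a,1}-H_{|a,0}=\frac12+\frac\theta4,\qquad H_{|b,1}-H_{|b,0}\le\frac12+\frac{\theta(1-\omega)}4 .$$
It follows that $\alpha\ge\mathrm{EO}(H)\ge\theta\omega/8$, so $W<1/5$. Lemma 4.4 with $\mu=1/(16n)$ gives $m\gtrsim d/\alpha^2$. ∎
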